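# The Exact Cost of Stability in Sparse Distillation under Eigenvalue Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse summary of a fitted regression surface should be faithful, small and stable. We determine how these requirements trade off. Let the Gram matrix have eigenvalues in a known interval $[\mu,L]$ with $\mu>0$, put $\kappa=L/\mu$, and let $1\le s\le m<p$. Consider rules that keep at most $m$ variables and are continuous in the design and the initial fit. The smallest worst-case ratio of their squared error to that of the best $s$-variable summary is exactly $1+\kappa s/(m+1-s)$. A rule built from two convex programs attains this value, with a Lipschitz bound free of $p$. For fixed $\kappa$, fixed $m/s\ge2$ and large $s$, the same order is necessary on a single fixed design. We then drop continuity and study the variables that an arbitrary selector chooses with probability at least a fixed $\pi\in(0,1)$. The model is Gaussian regression with at most $s$ nonzero slopes, unit noise, and covariance $\Sigma\succeq I$ whose $s$-sparse eigenvalues are at most $K$. The minimax signal variance that these variables leave unexplained is $\{2+o(1)\}Ks\log(p/m)/n$, provided that $s=p^{o(1)}$, $s^2\log p=o(n)$, $s\le m\le p^{1-\gamma}$ and $K\ge1+\gamma$ for a fixed $\gamma>0$. Prediction alone incurs no factor $K$.

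## 1 Introduction

A small model that reproduces a fit is of little use as an explanation if slightly different data would have produced a different model. Shin and Park (2026) compress a robust linear fit by penalized least squares on its fitted values. They call this *penalized distillation* and audit its fidelity, parsimony and stability separately. On a strongly correlated design they preserve predictive accuracy but find no compact and stable explanation at the level of individual variables. This raises the question of whether a better second stage could always succeed, or whether the three requirements conflict.

To pose the question, let $X$ be a centered $n\times p$ design, $G=X^\top X/n$, and $\tilde\beta$ the slope vector of any initial fit. The fidelity error of a summary $b$, and the error of the best $s$-variable summary, are

$$
F(b)=(b-\tilde\beta)^\top G(b-\tilde\beta),\qquad \sigma_s^2=\min_{\|b\|_0\le s}F(b).
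$$

Best subset selection attains $\sigma_s^2$, but its output jumps. We allow $m\ge s$ variables and ask how close a rule without jumps can come. Over all Gram matrices with spectrum in $[\mu,L]$, and for $m<p$, the answer is the factor

$$
R^*=1+\frac{\kappa s}{m+1-s},\qquad \kappa=L/\mu. \tag{1}
$$

No continuous rule guarantees less, whatever its penalty or computational cost, and a convex method guarantees (1).

Giving up continuity does not remove the difficulty. Selection *probabilities* depend continuously on the sampling law even when the selector is discontinuous. This observation yields sharp limits for the variables that any procedure can select reproducibly.

### 1.1 Related work

Breiman (1996) drew attention to the instability of subset selection, and Fan and Li (2001) made continuity a requirement for a good penalty. Xu et al. (2012) proved that algorithms which discard redundant features are not uniformly stable. Caraker et al. (2026) give an impossibility result for feature rankings under collinearity. Chakraborty et al. (2026) obtain stability–accuracy trade-offs for several problems, including sparse mean estimation.

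The closest deterministic results concern sparse optimization. Liu and Barber (2020) showed that iterative thresholding with a continuous operator cannot guarantee the best sparse objective value. Sparsity of order $\kappa s$ appears in the analysis of the lasso (Bickel et al. 2009) and in the algorithm of Axiotis and Sviridenko (2021). Lin et al. (2026) show that nearly linear dependence on the restricted condition number is necessary in polynomial time, under a small-set expansion hypothesis. Zhang et al. (2014) give a related conditional lower bound for prediction. Our lower bounds use no complexity assumption. The topological step behind (1), like the case $\kappa=1$, is familiar from the theory of nonlinear widths (Stesin 1975). Cohen et al. (2022) study Lipschitz versions of such widths.

Selection probabilities are the basis of stability selection (Meinshausen and Bühlmann 2010; Shah and Samworth 2013), whose error bounds control what is wrongly included. We bound what must be left out. Using a fixed-point theorem to find a law on which a given algorithm fails to replicate is an idea of Chase et al. (2023), who applied it to classification.

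This paper makes three contributions. First, we prove that (1) is the exact minimax value and give a Lipschitz rule attaining it. Second, we show that for large $s$ its order persists when only the fitted values may move. Third, for Gaussian regression with $s=p^{o(1)}$ and the further growth conditions of Section 3.4, we find the minimax loss of reproducible selection, including its leading constant.

Section 2 defines the estimator. Section 3 states the guarantees and their scope, and Section 4 concludes. The main proofs are in Appendix A.

## 2 Stable distillation

A *rule* is a map $(G,\tilde\beta)\mapsto b\in\mathbb R^p$. It has *size* $m$ if its output always has at most $m$ nonzero entries. Its *fidelity ratio* on a class of designs is the least $R$ such that $F(b)\le R\sigma_s^2$ for every design in the class and every $\tilde\beta$. Unmarked norms are Euclidean for vectors and spectral for matrices.

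### 2.1 The estimator

Suppose $\mu I\preceq G\preceq LI$. We first compute

$$
\tau^2=\min\Big\{F(x)+\mu\sum_{j=1}^p(\theta_j^{-1}-1)x_j^2:\ x\in\mathbb R^p,\ \theta\in[0,1]^p,\ \sum_j\theta_j\le s\Big\}. \tag{2}
$$

When $\theta_j=0$, the $j$th summand is zero if $x_j=0$ and infinite otherwise. The program is convex because $F(x)-\mu\|x\|^2$ and $x_j^2/\theta_j$ are convex. Its objective is lower semicontinuous and coercive, so the minimum is attained. Restricting $\theta$ to indicator vectors shows that $\tau\le\sigma_s$.

Next put

$$
\nu=\frac{\mu(m+1-s)}{s},\qquad a=\frac1L+\frac1\nu,\qquad \lambda=\frac{\tau}{\sqrt{(m+1)a}}, \tag{3}
$$

and solve the strongly convex program

$$
(\hat b,\hat d)=\arg\min_{b,d}\ \big\{F(b+d)+\nu\|d\|^2+2\lambda\|b\|_1\big\}. \tag{4}
$$

The distilled estimator is $\hat b$. The dense vector $\hat d$ is discarded. Its role is to absorb signal spread over many correlated variables, which would otherwise enter the model together.

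### 2.2 Relation to existing estimators

Program (2) is the perspective relaxation of subset selection (Dong et al. 2015; Pilanci et al. 2015). Program (4) is the lava estimator of Chernozhukov et al. (2017), applied to fitted values. Our contribution is the calibration (3) and the optimality of the resulting sparse part.

**Remark 1 (The ordinary lasso does not suffice).** If $m+1<s(\kappa+1)^2/(4\kappa)$, every tuning of the lasso that has size $m$ has infinite fidelity ratio. To see this, take $p=m+1$ and $|S|=s$. In the orthonormal basis formed by normalizing $\mathbf 1_S$ and $\mathbf 1_{S^c}$, let $G^{-1}$ act as

$$
\frac1{L(\kappa+1)}\begin{pmatrix}\kappa^2+1&-\sqrt\kappa(\kappa-1)\\-\sqrt\kappa(\kappa-1)&2\kappa\end{pmatrix},
$$

and let it equal $I/L$ on the orthogonal complement. Its eigenvalues are $1/\mu$ and $1/L$, and $G^{-1}\mathbf 1$ is negative on $S^c$. For $\tilde\beta=\mathbf 1_S+\varepsilon\mathbf 1_{S^c}$ with $\varepsilon>0$, the lasso solution is $\tilde\beta-\lambda G^{-1}\mathbf 1$ and has full support for all $\lambda$ below a constant independent of $\varepsilon$. Every $m$-sparse lasso solution therefore has error bounded away from zero, while $\sigma_s^2=O(\varepsilon^2)$.

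### 2.3 Algorithm and computation

> **Algorithm 1 (Stable distillation).**
> **Input:** $G$, $\tilde\beta$, bounds $\mu,L$, benchmark size $s$, and budget $m$.
> 1. Solve (2) for $\tau$.
> 2. Compute $\nu$ and $\lambda$ from (3).
> 3. Solve (4).
>
> **Output:** $\hat b$.

No tuning path is needed. Eliminating $d$ turns (4) into a lasso with quadratic term $(b-\tilde\beta)^\top H(b-\tilde\beta)$, where $H=(G^{-1}+\nu^{-1}I)^{-1}$. It follows that $\|\hat b\|_1\le\|\tilde\beta\|_1$. Thus $\hat b$ stays bounded under any response contamination that leaves the initial fit bounded, as in Shin and Park (2026).

## 3 Theoretical properties

### 3.1 Assumptions

**(A1)** The integers $s,m,p$ satisfy $1\le s\le m<p$. The design class consists of all $G$ with $\mu I\preceq G\preceq LI$, where $0<\mu\le L$ are known.

The remaining assumptions are used only in Theorem 3 and Corollary 3.

**(A2)** The data are $n$ independent copies of $(x,y)$, where $x\sim N(0,\Sigma)$, $y=x^\top\beta+\xi$, and $\xi\sim N(0,1)$ is independent of $x$. The law belongs to the class $\mathcal P(s,K)$ defined by
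$$\|\beta\|_0\le s,\qquad \Sigma\succeq I,\qquad \lambda_{\max}(\Sigma_{SS})\le K\ \text{ whenever }|S|\le s.$$

**(A3)** For a fixed $\gamma\in(0,1)$ and as $p\to\infty$, we have $\log s=o(\log p)$, $s\log p=o(n)$, $1\le s\le m\le p^{1-\gamma}$ and $K\ge1+\gamma$.

These conditions allow $p\gg n$, and $K$ may diverge at any rate.

### 3.2 The exact frontier

**Theorem 1 (Exact cost of stability).** *Assume (A1).*

*(a) Every rule of size $m$ that is continuous in $(G,\tilde\beta)$ has fidelity ratio at least $R^*$.*

*(b) Algorithm 1 has size $m$ and satisfies $F(\hat b)\le R^*\tau^2\le R^*\sigma_s^2$.*

*(c) Its outputs at inputs $(G,\tilde\beta)$ and $(G',\tilde\beta')$ satisfy*
$$
\|\hat b-\hat b'\|\le\frac{3\kappa(m+1)}{m+1-s}\Big(\|\tilde\beta-\tilde\beta'\|+\frac{\|G-G'\|}{\mu}\|\tilde\beta\|\Big).
$$

A continuous rule of size $m<p$ can therefore guarantee the ratio $1+\varepsilon$ if and only if $m+1\ge s(1+\kappa/\varepsilon)$. In particular, a folded-concave penalty can improve on (1) only by being discontinuous somewhere. Part (c) shows that strengthening continuity to a dimension-free Lipschitz bound costs no fidelity. The lower bound uses only designs with one common factor.

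Shin and Park (2026) also ask for selectors that accommodate interchangeable descriptors. When those descriptors lie in known blocks, their collinearity can be removed from the bound.

**Corollary 1 (Block-level explanations).** *Partition the variables into blocks, let $D$ be the block-diagonal part of $G\succ0$, and suppose $\mu D\preceq G\preceq LD$. For $1\le s\le m$, there is a continuous rule that selects at most $m$ blocks and has error at most $R^*$ times that of the best $s$-block summary.*

Here $\kappa=L/\mu$ measures only dependence between blocks.

### 3.3 A single fixed design

Theorem 1(a) lets the design move, as it does under resampling. For large models, this is not needed for the order of the cost.

**Theorem 2 (Perturbing only the fitted values).** *There is an absolute $c>0$ with the following property. For all $\kappa,t\ge1$ there is $s_0$ such that, whenever $s\ge s_0$ and $s\le m\le ts$, there are $p>m$ and a Gram matrix of condition number at most $\kappa$ on which every rule of size $m$ that is continuous in $\tilde\beta$ has fidelity ratio at least $c\kappa/t$.*

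An orthogonal design already forces a ratio above one, by Theorem 1 with $\kappa=1$. For $m=ts\ge2s$ and $s\ge s_0$, the worst fixed design thus has optimal ratio of order $1+\kappa s/m$.

### 3.4 Reproducible selection without continuity

A *selector of size $m$* is any measurable, possibly randomized, map from the sample to a set $\hat J$ of at most $m$ variables. For a fixed $\pi\in(0,1)$, its *core* under a law $P$ is
$$
C_\pi(P)=\{j:P(j\in\hat J)\ge\pi\}.
$$
The core consists of the variables that recur in at least a fraction $\pi$ of independent studies. The signal variance that a set $J$ leaves unexplained is
$$
U_P(J)=\min_{\operatorname{supp}b\subseteq J}(b-\beta)^\top\Sigma(b-\beta).
$$

**Corollary 2 (The frontier binds every selector).** *Assume (A1) and $m/(m+1)<\pi<1$. Consider Gaussian regressions with arbitrary $\beta$ and $\mu I\preceq\Sigma\preceq LI$. For every $n$ and every selector of size $m$, some such law satisfies*
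$$U_P(C_\pi(P))=\beta^\top\Sigma\beta=L\ \ge\ R^*\min_{|J|\le s}U_P(J).$$
*Conversely, one selector of size $m$ satisfies $U_P(C_\pi(P))\le R^*\min_{|J|\le s}U_P(J)$ for each such law and all sufficiently large $n$, depending on the law.*

For exactly sparse regressions the benchmark is zero, and the question becomes one of sample size. Define
$$
\mathcal R=\inf_{\hat J}\ \sup_{P\in\mathcal P(s,K)}U_P(C_\pi(P)),
$$
where the infimum is over all selectors of size $m$.

**Theorem 3 (Minimax loss of reproducible selection).** *Assume (A2) and (A3), and fix $\pi\in(0,1)$.*

*(a) For every selector of size $m$, there is a law in $\mathcal P(s,K)$ under which the core variables are jointly independent of $y$, although*
$$\beta^\top\Sigma\beta\ge\{2-o(1)\}\frac{Ks\log(p/m)}n.$$
*The $o(1)$ term does not depend on the selector.*

*(b) We have $\mathcal R\asymp Ks\log(p)/n$, with constants depending only on $\pi$ and $\gamma$. If also $s^2\log p=o(n)$, then*
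$$
\mathcal R=\{2+o(1)\}\frac{Ks\log(p/m)}{n}.
$$

Best subset selection has $U_P(\hat J)=O_P\{s\log(p)/n\}$ uniformly over the same class. Each individual study can therefore find an accurate small model, while the variables on which studies agree lose a further factor $K$. The gap is present even when the correlations are moderate.

**Corollary 3 (Moderate correlation).** *Take $K=s+1$ and assume (A2), (A3) and $s^2\log p=o(n)$. Over the laws with $\|\beta\|_0\le s$, $\Sigma\succeq I$ and $\max_j\Sigma_{jj}\le2$, the minimax loss of the core is $\{2+o(1)\}s(s+1)\log(p/m)/n$.*

In this class all correlations between predictors are at most $1/2$ in absolute value, and every correlation matrix has smallest eigenvalue at least $1/2$.

**Table 1.** Scope of the main results.

| Result | Applies to | Conditions | Not covered |
|---|---|---|---|
| Exact ratio (Theorem 1) | Rules continuous in design and fit | (A1) | Singular Gram matrices; optimality on each individual design |
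| Order of the ratio (Theorem 2) | Rules continuous in the fit alone | $s\ge s_0(\kappa,t)$ | Exact constant; small $s$ |
| Minimax core loss (Theorem 3) | All selectors of size $m$ | (A2), (A3); $s^2\log p=o(n)$ for the constant | Non-Gaussian laws; $s$ a fixed power of $p$ |

## 4 Conclusions and discussion

Under eigenvalue bounds, fidelity, parsimony and stability are tied together by (1), and convex optimization reaches that frontier. In the Gaussian regime of Theorem 3, the reproducible part of a selected model also pays for correlation. One might hope to avoid this by consistently choosing representatives of a correlated set. The proof shows why this cannot succeed uniformly: for each selector there is a law under which its habitual choices carry no signal. Reporting known blocks, as in Corollary 1, removes the deterministic cost of collinearity within them.

The lower bounds are worst-case statements and do not diagnose a particular data set. The class in (A1) includes unstandardized designs, and restricting it may lower the constant. The unfavorable law in Theorem 3 depends on the selector, so the theorem does not exclude replicability with a shared random seed drawn after the law is fixed (Impagliazzo et al. 2022). Two problems remain open here: the exact frontier under restricted eigenvalue conditions with $p>n$, and the exact constant for a fixed design.

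## Appendix A. Proofs

We use the following standard consequence of degree theory.

**Lemma 1.** *Let $d\ge2$, and let $\varphi:S^{d-1}\to\mathbb R^d$ be continuous with values in a finite union of proper subspaces. Then $\langle\varphi(u),u\rangle\le0$ for some $u$.*

*Proof.* Otherwise the segment from $u$ to $\varphi(u)$ never contains zero. Then $\varphi/\|\varphi\|$ is homotopic to the identity, has degree one, and is onto the sphere. Finitely many proper subspaces cannot cover the sphere. ∎

### A.1 Proof of Theorem 1 and Corollary 1

*(i) The lower bound.* For a unit vector $u$ supported on the first $m+1$ coordinates, set
$$
\tilde\beta=u,\qquad G_u=\mu I+(L-\mu)uu^\top. \tag{5}
$$
Let $b(u)$ be the output of the rule. At least one of its first $m+1$ coordinates vanishes. Lemma 1, applied to those coordinates, gives $u$ with $\langle b(u),u\rangle\le0$. At this $u$,
$$F(b(u))\ge L\{1-\langle b(u),u\rangle\}^2\ge L.$$

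Let $u_S$ keep the $s$ largest entries of $u$ in absolute value, so that $\rho=\|u_S\|^2\ge s/(m+1)$. Then
$$
\sigma_s^2\le\min_{t\in\mathbb R} F(tu_S)=\min_t\{L(1-t\rho)^2+\mu t^2\rho(1-\rho)\}
=\frac{L(1-\rho)}{1-\rho+\kappa\rho}\le\frac L{R^*}. \tag{6}
$$
This proves (a).

*(ii) Optimality conditions.* If $\tau=0$, then (2) forces $\tilde\beta$ to be $s$-sparse, and (4) returns $\hat b=\tilde\beta$. Part (b) is then clear, so assume $\tau>0$.

Write $b=\hat b$, $d=\hat d$, $x=b+d$ and $z=G(\tilde\beta-x)$. The optimality conditions of (4) are
$$
z=\nu d,\qquad |z_j|\le\lambda,\qquad z_jb_j=\lambda|b_j|.
$$
Since $F(x)=z^\top G^{-1}z$, we have $F(x)=\|z\|^2/L+E$ for some $E\ge0$. Note that $R^*=1+L/\nu=La$. Expanding $F$ about $x$ gives
$$
F(b)\le F(x)+2\langle z,d\rangle+L\|d\|^2=E+R^*a\|z\|^2. \tag{7}
$$

*(iii) Comparison with the relaxation.* Let $(\bar x,\theta)$ solve (2). Define a random vector $B$ by setting $B_j=\bar x_j/\theta_j$ with probability $\theta_j$, and $B_j=0$ otherwise. Then $\mathbb EB=\bar x$ and $\tau^2=F(\bar x)+\mu\mathbb E\|B-\bar x\|^2$. Since $G\succeq\mu I$,
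$$
\tau^2\ge F(x)+\mathbb E\{-2\langle z,B-x\rangle+\mu\|B-x\|^2\}.
$$
Put $h=B-b$, $\omega=1+\mu/\nu=(m+1)/(m+1-s)$ and $a'=\omega/\nu$. Substituting $B-x=h-z/\nu$ yields
$$
\tau^2\ge E+(a+a')\|z\|^2+\sum_j\mathbb E(\mu h_j^2-2\omega z_jh_j).
$$

The expression inside the last expectation is always at least $-\omega^2\lambda^2/\mu$. When $B_j=0$, it is at least $2\omega\lambda|b_j|$. The sum is therefore at least
$$-\frac{s\omega^2\lambda^2}{\mu}+T,\qquad T=2\omega\lambda\sum_j(1-\theta_j)|b_j|\ge0.$$
By (3), $s\omega^2/\mu=(m+1)a'$ and $\tau^2=(m+1)a\lambda^2$. Rearranging gives
$$
\|z\|^2\le(m+1)\lambda^2-\frac{E+T}{a+a'}. \tag{8}
$$

*(iv) Size and fidelity.* Suppose $b$ had at least $m+1$ nonzero entries. Then $\|z\|^2\ge(m+1)\lambda^2$, and $T>0$ because $\sum_j\theta_j\le s<m+1$. This contradicts (8).

Combining (7) and (8),
$$
F(b)\le R^*\tau^2+E\Big(1-\frac{R^*a}{a+a'}\Big).
$$
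The last term is nonpositive because $R^*a=a+(1+L/\nu)/\nu\ge a+a'$. This proves (b).

*(v) Stability.* Let $\varepsilon=\|G-G'\|$ and $\delta=b-b'$, and allow $\tau=0$. For fixed $(x,\theta)$, the square root of the objective in (2) is $\sqrt L$-Lipschitz in $\tilde\beta$. Replacing $G$ by $G'$, or conversely, multiplies that objective by at most $1+\varepsilon/\mu$. Since $\tau\le\sqrt L\|\tilde\beta\|$,
$$
|\tau-\tau'|\le\sqrt L\,\{\|\tilde\beta-\tilde\beta'\|+\varepsilon\|\tilde\beta\|/(2\mu)\}.
$$

The matrix $H=\nu I-\nu^2(G+\nu I)^{-1}$ has spectrum in $[\mu/\omega,L]$ and condition number at most $\kappa$. The resolvent identity gives $\|H-H'\|\le\varepsilon$. Comparing $b$ with zero in the lasso form of (4) gives $\|\tilde\beta-b\|\le\sqrt\kappa\|\tilde\beta\|$.

The vector $z=H(\tilde\beta-b)$ is a subgradient of $\lambda\|\cdot\|_1$ at $b$, and likewise for $z'$. As $\delta$ is $2m$-sparse and $1/a\le L$,
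$$
\langle z-z',\delta\rangle\ge(\lambda-\lambda')(\|b\|_1-\|b'\|_1)\ge-\sqrt{2L}\,|\tau-\tau'|\,\|\delta\|.
$$
Now take the inner product of $\delta$ with the identity
$$H'\delta=H'(\tilde\beta-\tilde\beta')+(H-H')(\tilde\beta-b)-(z-z').$$
The preceding bounds give
$$
\frac\mu\omega\|\delta\|\le(1+\sqrt2)L\|\tilde\beta-\tilde\beta'\|+\Big(\sqrt\kappa+\frac\kappa{\sqrt2}\Big)\varepsilon\|\tilde\beta\|,
$$
which implies (c).

*(vi) Blocks.* The change of variables $b\mapsto D^{1/2}b$ preserves block supports, depends continuously on $G$, and gives a Gram matrix with spectrum in $[\mu,L]$. Use one weight $\theta_j$ per block in (2), and the sum of Euclidean block norms in (4). Steps (ii)–(v) then apply with block norms in place of absolute values and block inner products in place of products. ∎

### A.2 Proof of Theorem 2

*(i) The design.* Put $k=2\cdot10^5\lceil t\rceil$ and $d=k/1000$. Let $\mathcal N\subset S^{d-1}$ be a finite $\sqrt{k/\kappa}$-net with at least $d$ points. Let $g$ be uniform on $\{\pm1\}^d$, and let $\chi_v$, $v\in\mathcal N$, be Bernoulli$(1/k)$, all independent.

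These variables can be defined on a uniform probability space with $p$ points whenever $p$ is a multiple of $s_0=2^dk^{|\mathcal N|}$. For $s\ge s_0$, choose the largest such $p\le ks$. Then $p\ge ks/2$, so $m\le10^{-5}p$. Identify $\mathbb R^p$ with the random variables on this space. In this proof its norm is the $L^2$ norm, a rescaling that does not affect fidelity ratios.

Put $\ell_u=\langle g,u\rangle$ and $n_v=(k\chi_v-1)\ell_v$. The $n_v$ are mutually orthogonal, are orthogonal to every $\ell_u$, and have squared norm $k-1$. Let $G$ have eigenvalue $1/\kappa$ on their span and $1$ on its orthogonal complement. The vector $\ell_v+n_v=k\chi_v\ell_v$ is $s$-sparse. Choosing $v$ near $u$ shows that $\tilde\beta=\ell_u$ has $\sigma_s^2\le2k/\kappa$ for every unit $u$.

It suffices to show that the error of the rule exceeds $c_0=10^{-5}/16$ for some unit $u$. Suppose it does not. Its output can then be written as $Z+e$, where
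$$Z=\ell_u+\sum_vc_vn_v,\qquad \mathbb Ee^2\le c_0,$$
and the coefficients $c_v$ are continuous in $u$. Off the support of the output, $Z=-e$. Markov's inequality gives
$$
\mathbb P(|Z|\ge1/4)\le m/p+16c_0\le2\cdot10^{-5}. \tag{9}
$$

*(ii) Few coefficients are large.* Let $\zeta$ be the $d$th largest $|c_v|$, and let $V$ index $d$ largest ones. We claim that $k\zeta\le1$.

Suppose otherwise, and condition on $g$ and on $(\chi_v)_{v\notin V}$. With probability at least $1/2$, all indicators in $V$ vanish and $Z$ takes some value $Z_0$. For each $v\in V$, with probability at least $1/(2k)$ only $\chi_v$ equals one, and then $Z=Z_0+kc_v\ell_v$. Whether or not $|Z_0|\ge1/4$, the conditional probability of $|Z|\ge1/4$ is at least
$$\#\{v\in V:|\ell_v|\ge1/2\}/(2k).$$
Since $\mathbb E\ell_v^4\le3$, the Paley–Zygmund inequality gives $\mathbb P(|\ell_v|\ge1/2)\ge3/16$. Hence $\mathbb P(|Z|\ge1/4)\ge3/32000$, contradicting (9).

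*(iii) The large coefficients track $u$.* Let $\bar c_v$ be $c_v$ clipped to $[-\zeta,\zeta]$, and define
$$\varphi(u)=\sum_v(c_v-\bar c_v)v.$$
This map is continuous, and each value is spanned by at most $d-1$ net points. By Lemma 1, we can fix $u$ such that $w=u-\varphi(u)$ has $\|w\|\ge1$.

Put $D_v=\bar c_v(k\chi_v-1)v$ and $Y=\langle g,w+\sum_vD_v\rangle$. Then $Z-Y=\sum_v(c_v-\bar c_v)k\chi_v\ell_v$, so $\mathbb P(Z\ne Y)\le d/k=10^{-3}$.

The $D_v$ are independent and centered, and step (ii) gives $\|D_v\|\le1$. With $Q=\sum_v\mathbb E\|D_v\|^2$, we obtain
$$
\mathbb EY^2=\|w\|^2+Q\ge1,\qquad \mathbb EY^4\le24(\|w\|^4+3Q^2+Q)\le96(\mathbb EY^2)^2.
$$
Paley–Zygmund now gives $\mathbb P(|Y|\ge1/4)\ge(15/16)^2/96>1/110$. Thus $\mathbb P(|Z|\ge1/4)>1/110-10^{-3}$, again contradicting (9). The fidelity ratio is therefore at least $c_0\kappa/(2k)$. ∎

### A.3 Proof of Corollary 2

Take $\beta=u$ and $\Sigma=G_u$ as in (5). The selection probabilities $q_j(u)$ are continuous because the law is continuous in total variation. They sum to at most $m$, so at most $m$ of them exceed $m/(m+1)$. Apply Lemma 1 to
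$$\varphi_j(u)=u_j\{q_j(u)-m/(m+1)\}_+,\qquad j\le m+1.$$
This gives a $u$ that vanishes on the core. Since $\Sigma\beta=Lu$, the core variables are uncorrelated with $y$, and the loss is $L$. Inequality (6) completes the first claim.

For the converse, apply Algorithm 1 to a consistent initial fit and to the sample Gram matrix with its eigenvalues clipped to $[\mu,L]$. By Theorem 1(c), the output converges in probability to the output at $(\Sigma,\beta)$. The core eventually contains the support of that limit, and Theorem 1(b) applies. ∎

### A.4 Proof of Theorem 3 and Corollary 3

Write $\Delta=\log(p/m)\ge\gamma\log p$, and fix $\eta\in(0,1)$.

*(i) A family of sparse laws.* Set
$$
\alpha^2=\frac{2(1-\eta)\Delta}{(1+\eta)^2n},\qquad v^2=1+s\alpha^2,\qquad \ell^2=\frac{K-v^2}{s}.
$$
By (A3), $v\to1$ and eventually $\ell^2>0$. Let $W,r,g_1,\dots,g_p$ be independent standard normal variables. For $u\in[0,1]^p$ and $S\subseteq\{j:u_j=1\}$, let $P_{u,S}$ be the law of
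$$
x_j=\ell u_jW+\alpha r\mathbf 1\{j\in S\}+g_j,\qquad y=(\alpha/v)s\ell W+vr.
$$

If $|S|=s$, then
$$
y-\frac\alpha v\sum_{j\in S}x_j=\frac1v\Big(r-\alpha\sum_{j\in S}g_j\Big)
$$
has variance one and is uncorrelated with every $x_j$. The law is therefore a Gaussian regression with
$$\beta=(\alpha/v)\mathbf 1_S,\qquad \Sigma=I+\ell^2uu^\top+\alpha^2\mathbf 1_S\mathbf 1_S^\top.$$
Its $s$-sparse eigenvalues are at most $1+s\ell^2+s\alpha^2=K$. It belongs to $\mathcal P(s,K)$, and
$$
\beta^\top\Sigma\beta=Ks\alpha^2/v^2. \tag{10}
$$
The law $P_{u,\varnothing}$ serves only as a reference and need not belong to the class.

*(ii) Removing the signal from favored variables.* Fix a selector and let $q_j(u)=P_{u,\varnothing}(j\in\hat J)$. These functions are continuous and sum to at most $m$. Choose a continuous $\psi:[0,1]\to[0,1]$ that equals one on $[0,2m/p]$ and zero on $[4m/p,1]$. Brouwer's theorem gives $u\in[0,1]^p$ with $u_j=\psi(q_j(u))$ for all $j$. Fix this $u$ and drop it from the notation. With $V=\{j:u_j=1\}$,
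$$
|V|\ge p/2,\qquad q_j\le4e^{-\Delta}\quad\text{whenever }u_j>0. \tag{11}
$$

*(iii) Passing to one sparse law.* Draw $S$ uniformly from the $s$-subsets of $V$. We claim that, for large $p$ and every $j$ with $u_j>0$, the family
$$\mathcal B_j=\{S:P_S(j\in\hat J)\ge\pi\}$$
has probability less than $1/p$.

Suppose this fails for some $j$, and let $\mathbb Q$ be uniform on $\mathcal B_j$. For every set $I$,
$$
\mathbb Q(S\supseteq I)\le p(2s/p)^{|I|}. \tag{12}
$$
Condition on the latent sample vectors $\mathbf W,\mathbf r\in\mathbb R^n$, whose law does not depend on $S$. The event $\mathcal E=\{\|\mathbf r\|^2\le(1+\eta)n\}$ has probability tending to one. The conditional likelihood ratio of $P_S$ to $P_\varnothing$ is
$$
\Lambda_S=\prod_{k\in S}\Lambda_k,\qquad \Lambda_k=\exp\{\alpha\langle\mathbf r,X_k-\ell\mathbf W\rangle-\alpha^2\|\mathbf r\|^2/2\}.
$$
Write $\mathbb E_0$ for conditional expectation under $P_\varnothing$. Under this conditional law the $\Lambda_k$, $k\in V$, are independent with mean one. On $\mathcal E$,
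$$
\mathbb E_0\Lambda_k^{1+\eta}=\exp\{\eta(1+\eta)\alpha^2\|\mathbf r\|^2/2\}\le M:=e^{\eta(1-\eta)\Delta}.
$$

Let $\bar\Lambda=\mathbb E_{S'\sim\mathbb Q}\Lambda_{S'}$. Its conditional mean given the columns in $S$ is $\sum_{I\subseteq S}\mathbb Q(S'\cap S=I)\Lambda_I$. Conditional Jensen's inequality, subadditivity of $t\mapsto t^\eta$, and (12) give, on $\mathcal E$,
$$
\begin{aligned}
\mathbb E_0\bar\Lambda^{1+\eta}
&=\mathbb E_{S\sim\mathbb Q}\,\mathbb E_0(\Lambda_S\bar\Lambda^\eta)
\le\mathbb E_{S\sim\mathbb Q}\sum_{I\subseteq S}\mathbb Q(S'\supseteq I)^\eta M^{|I|}\\
&\le1+p^\eta\sum_{k\ge1}\{s(2s/p)^\eta M\}^k\le5s^2M.
\end{aligned}
$$
The last step holds for large $p$ because the quantity in braces is at most $2s^2p^{-\eta^2}\to0$. Hölder's inequality and (11) now yield
$$
\pi-o(1)\le\mathbb E_{P_\varnothing}\big[\mathbf 1_{\mathcal E}\mathbf 1\{j\in\hat J\}\bar\Lambda\big]
\le(5s^2Mq_j^\eta)^{1/(1+\eta)}
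\le(20s^2e^{-\eta^2\Delta})^{1/(1+\eta)}\to0.
$$
This contradiction proves the claim, uniformly over selectors.

By a union bound, some $S$ lies outside all these families. Under $P_S$, every core variable has $u_j=0$ and so equals $g_j$. The core is therefore jointly independent of $y$, and its loss is (10). Letting $\eta$ decrease to zero slowly proves (a) and the lower bounds in (b).

*(iv) The upper bound in order.* Put $\hat\Sigma=X^\top X/n$ and $\delta=C\sqrt{s\log(p)/n}$, where $C$ is a large absolute constant. Write $\|h\|_A^2=h^\top Ah$.

The singular values of an $n\times k$ standard Gaussian matrix lie in $\sqrt n\pm(\sqrt k+t)$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek 2001). Apply this to each subspace spanned by at most $2s$ coordinate vectors and one column of $\Sigma^{-1}$. A union bound shows that, with probability tending to one,
$$
|w^\top(\hat\Sigma-\Sigma)h|\le\delta\|w\|_\Sigma\|h\|_\Sigma \tag{13}
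$$
whenever $w$ and $h$ lie in one such subspace.

Let $\hat\beta$ be the best $s$-subset least-squares fit and $h=\hat\beta-\beta$. Comparing residual sums of squares gives $\|Xh\|\le2\max_{|S|\le2s}\|\Pi_S\boldsymbol\xi\|$, where $\Pi_S$ projects onto the columns in $S$. A chi-square union bound gives $\|h\|_{\hat\Sigma}\le\delta$ with probability tending to one. Let $\mathcal G$ be the event on which this bound and (13) hold. On $\mathcal G$, for large $p$, we have $\|h\|\le\|h\|_\Sigma\le2\delta$. All these bounds are uniform over $\mathcal P(s,K)$.

Take $\hat J=\operatorname{supp}\hat\beta$. For $j$ outside the core, $P(j\notin\hat J,\mathcal G)\ge(1-\pi)/2$ for large $p$. Hence
$$
\frac{1-\pi}2\sum_{j\notin C_\pi}\beta_j^2\le\mathbb E(\|h\|^2\mathbf 1_{\mathcal G})\le4\delta^2.
$$
The omitted part of $\beta$ is $s$-sparse, so $U_P(C_\pi)\le8K\delta^2/(1-\pi)$.

*(v) The sharp constant.* Assume $s^2\log p=o(n)$. We use a debiasing step in the manner of Zhang and Zhang (2014) and Javanmard and Montanari (2014). Let $w_j$ be the shortest vector satisfying
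$$
w_j^\top\hat\Sigma w_j\le1+\delta,\qquad |w_j^\top\hat\Sigma f-f_j|\le2\delta\|f\|_{\hat\Sigma}\quad\text{for all $2s$-sparse }f,
$$
and put $w_j=0$ if there is none. This choice depends only on $X$. On $\mathcal G$, the $j$th column of $\Sigma^{-1}$ is feasible, by (13) and $(\Sigma^{-1})_{jj}\le1$. Define
$$
T_j=\hat\beta_j+w_j^\top X^\top(\mathbf y-X\hat\beta)/n=\beta_j+Z_j+(h_j-w_j^\top\hat\Sigma h),
$$
where $Z_j=w_j^\top X^\top\boldsymbol\xi/n$. Given $X$, the variable $Z_j$ is centered normal with variance at most $(1+\delta)/n$. On $\mathcal G$, the last term has absolute value at most $2\delta^2=o(\sqrt{\Delta/n})$.

Select the $m$ largest $|T_j|$, and put $t^2=2(1+\eta)\Delta/n$. Let $N$ count the zero slopes with $|T_j|>t$. For large $p$,
$$\mathbb E(N\mathbf 1_{\mathcal G})\le2pe^{-(1+\eta/2)\Delta}=2me^{-\eta\Delta/2}.$$
Since $m-s+1\ge m/s$, Markov's inequality gives $P(N>m-s,\mathcal G)\le2se^{-\eta\Delta/2}\to0$. Thus, with probability tending to one, every $j$ with $|T_j|>t$ is selected.

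If $|\beta_j|\ge(1+\eta)t$, then $P(|T_j|>t)\to1$ uniformly, so $j$ belongs to the core for large $p$. It follows that
$$U_P(C_\pi)\le Ks(1+\eta)^2t^2=2(1+\eta)^3Ks\Delta/n.$$
Since $\eta$ is arbitrary, (b) follows.

*(vi) Moderate correlation.* If $\Sigma\succeq I$ and $\Sigma_{jj}\le2$ for all $j$, then $\lambda_{\max}(\Sigma_{SS})\le1+\operatorname{tr}(\Sigma_{SS}-I)\le s+1$ for $|S|\le s$. The upper bound therefore applies with $K=s+1$. For this $K$, the laws in step (i) satisfy $\Sigma_{jj}\le1+\ell^2+\alpha^2=2$, so the lower bound applies as well. ∎

## References

Axiotis, K., Sviridenko, M. (2021). Sparse convex optimization via adaptively regularized hard thresholding. *J. Mach. Learn. Res.* 22.

Bickel, P. J., Ritov, Y., Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* 37.

Breiman, L. (1996). Heuristics of instability and stabilization in model selection. *Ann. Statist.* 24.

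Caraker, D., Arnold, B., Rhoads, D. (2026). The attribution impossibility: no feature ranking is faithful, stable, and complete under collinearity. arXiv:2605.21492.

Chakraborty, A., Luo, Y., Barber, R. F. (2026). Stability and accuracy trade-offs in statistical estimation. arXiv:2601.11701.

Chase, Z., Moran, S., Yehudayoff, A. (2023). Stability and replicability in learning. *Proc. FOCS*.

Chernozhukov, V., Hansen, C., Liao, Y. (2017). A lava attack on the recovery of sums of dense and sparse signals. *Ann. Statist.* 45.

Cohen, A., DeVore, R., Petrova, G., Wojtaszczyk, P. (2022). Optimal stable nonlinear approximation. *Found. Comput. Math.* 22.

Davidson, K. R., Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1.

Dong, H., Chen, K., Linderoth, J. (2015). Regularization vs. relaxation: a conic optimization perspective of statistical variable selection. arXiv:1510.06083.

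Fan, J., Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.* 96.

Impagliazzo, R., Lei, R., Pitassi, T., Sorrell, J. (2022). Reproducibility in learning. *Proc. STOC*.

Javanmard, A., Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* 15.

Lin, H., Mirrokni, V., Woodruff, D. P. (2026). The condition-number barrier in sparse least squares. arXiv:2608.02588.

Liu, H., Barber, R. F. (2020). Between hard and soft thresholding: optimal iterative thresholding algorithms. *Inf. Inference* 9.

Meinshausen, N., Bühlmann, P. (2010). Stability selection. *J. R. Stat. Soc. B* 72.

Pilanci, M., Wainwright, M. J., El Ghaoui, L. (2015). Sparse learning via Boolean relaxations. *Math. Program.* 151.

Shah, R. D., Samworth, R. J. (2013). Variable selection with error control: another look at stability selection. *J. R. Stat. Soc. B* 75.

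Shin, W., Park, S. (2026). Sparse regression distilled from a single robust fit. arXiv:2609.23937.

Stesin, M. I. (1975). Aleksandrov diameters of finite-dimensional sets and classes of smooth functions. *Dokl. Akad. Nauk SSSR* 220.

Xu, H., Caramanis, C., Mannor, S. (2012). Sparse algorithms are not stable: a no-free-lunch theorem. *IEEE Trans. Pattern Anal. Mach. Intell.* 34.

Zhang, C.-H., Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. B* 76.

Zhang, Y., Wainwright, M. J., Jordan, M. I. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *Proc. COLT*.
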